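# Random linear systems with sparse solutions – sharp probabilities for non-Gaussian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stojnic [1] computed the probability that the $\ell_1$ heuristic fails on a Gaussian under-determined system, and asked for an analogue for other statistics. We give one with relative error $o(1)$ in the linear regime, including where the probability is exponentially small. Let the matrix entries be i.i.d., symmetric and sub-Gaussian, with fourth cumulant $\kappa$. If they have no atoms, the smaller of the failure and success probabilities equals its Gaussian counterpart times $\exp(\kappa(\tau_i^2-\tau_e^2)/8)+o(1)$. Here $\tau_i$ and $\tau_e$ are the saddle points of the internal and external angles in the Gaussian formula. For laws with atoms, such as random signs, the same formula gives the failure probability until a zero or repeated column becomes the likelier cause of failure.

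**Index Terms: Linear systems of equations; sparse solutions; $\ell_1$-heuristic; non-Gaussian matrices; sharp large deviations.**

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, let $\tilde x$ have $k$ nonzero entries, and consider
$$\min\|x\|_1\quad\text{subject to}\quad Ax=A\tilde x.\tag{1}$$
We say that (1) *fails* if $\tilde x$ is not its unique solution. The entries of $A$ are independent copies of a symmetric sub-Gaussian variable $\xi$ of variance one, and $\kappa=\mathbb E\xi^4-3$. The failure probability is $p_{err}=p_{err}(k,m,n)$, and $p_{cor}=1-p_{err}$. A superscript $G$ refers to Gaussian $\xi$. We work in the linear regime
$$k/n\to\beta,\qquad m/n\to\alpha,\qquad 0<\beta<\alpha<1.$$

The Gaussian case is well understood. The phase transition $\alpha_w=\alpha_w(\beta)$ was located in [3, 4], its window was described in [5, 6], and the large deviations were found in [2]. The exact value of $p^G_{err}$ is given in [1], which closes with the challenge of doing the same for other statistics.

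For non-Gaussian matrices, the experiments of Donoho and Tanner [7] showed the same transition but measurably different probabilities. Universality of the transition's location was proved in [8, 9]; see also [10]. These results do not compare the small probabilities on either side of it. In random matrix theory such probabilities can be non-universal already at the exponential scale, because of localized vectors [11]. The closest estimate in spirit to ours is the sharp bound for the least singular value in [12].

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Define $\tau_i,\tau_e\ge0$ by
$$\frac{\tau_i\bar\Phi(\tau_i)}{\varphi(\tau_i)}=1-\frac\beta\alpha,\qquad \frac{\tau_e(1-2\bar\Phi(\tau_e))}{2\varphi(\tau_e)}=\frac{1-\alpha}\alpha.\tag{2}$$
Both left sides are increasing. Hence $\tau_i$ increases and $\tau_e$ decreases with $\alpha$, and they meet at $\alpha_w$. For $\xi$ without atoms we will show that
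$$\frac{p_{err}}{p^G_{err}}\to\Gamma\quad(\alpha\ge\alpha_w),\qquad \frac{p_{cor}}{p^G_{cor}}\to\Gamma\quad(\alpha\le\alpha_w),\qquad \Gamma=e^{\kappa(\tau_i^2-\tau_e^2)/8}.$$
Theorem 3 gives the full statement, which includes laws with atoms.

The proof counts primal–dual solutions of a linear program by a Kac–Rice formula [13]. The resulting Fourier integral has dimension about $2m$. It resembles those used to count matrices with given margins, where cumulants also contribute a constant factor [14, 15]. Our treatment of compressible and arithmetically structured vectors follows Rudelson and Vershynin [16, 17]; see [18] for the sharp rate on compressible vectors. The main task is to show that localized solutions do not contribute, even at an exponentially small scale. This rests on the concavity of the Gaussian isoperimetric function (see, e.g., [19]).

There are two main sections. The first develops the argument for entries with a tiny Gaussian component. The second removes that component.

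## 2 Smoothed entries

By symmetry we may take $\tilde x$ positive on $S=\{1,\dots,k\}$. We start from a known criterion.

**Theorem 1** ([1, 4]). *Problem (1) fails if and only if $Aw=0$ for some $w\ne0$ with $-\sum_{j\le k}w_j\ge\sum_{j>k}|w_j|$.*

If $A_S$ is injective, linear programming duality turns this into the condition $b_*(A)\ge1$, where
$$b_*(A)=\min\{\|A_{S^c}^T\nu\|_\infty:\ A_S^T\nu=\mathbf 1\}.\tag{3}$$

Throughout this section
$$\eta=n^{-10},\qquad b\in\{1-n^{-4},\,1+n^{-4}\},\qquad L=n^{1/1000},\qquad K=\log\log n.$$
All entries are copies of $\xi+\eta g$, with $g$ an independent standard normal. Their density is $f$, and $a$ denotes a vector of such entries.

We let $m$ range over $[k,n]$ and evaluate (2) at $(m/n,k/n)$. We call $m$ *interior* when $m/n$ stays in a fixed compact subset of $(\beta,1)$. Constants $c,C>0$ may depend on $\xi$, $\beta$ and that subset. The symbol $\Lambda$ stands for $\log^Cn$ and may change from line to line.

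An event is *negligible* if its probability is $o(1)^n$. For example, the event that a matrix with at most $n$ rows and columns has operator norm above $K\sqrt n$ is negligible.

Finally, put $Z_m=N_mZ_{int}Z_{ext}$, where
$$N_m=2^{m-k}\binom{n-k}{m-k},\quad Z_{int}=e^{m\tau_i^2/2}\bar\Phi(\tau_i)^{m-k},\quad Z_{ext}=e^{-m\tau_e^2/2}(1-2\bar\Phi(\tau_e))^{n-m}.\tag{4}$$
By (2), $\tau_i$ minimizes the expression for $Z_{int}$ and $\tau_e$ maximizes the expression for $Z_{ext}$.

### 2.1 The critical vertex

Reveal the rows of an $n\times n$ matrix one at a time, and let $a_j\in\mathbb R^m$ be its columns after $m$ steps. Put
$$\mathcal P_m=\{\nu:\ a_j\cdot\nu=1\ (j\le k),\ |a_j\cdot\nu|\le b\ (j>k)\},\qquad m_*=\min\{m:\mathcal P_m\neq\emptyset\}.$$
Then $k\le m_*\le n$ almost surely, and $m_*>m$ means that $b_*>b$ for the first $m$ rows.

Since $\mathcal P_{m-1}=\mathcal P_m\cap\{\nu_m=0\}$, we have $m_*=m$ exactly when $|\nu_m|$ has a positive minimum on $\mathcal P_m$. By general position, this minimum is attained at a unique vertex, with exactly $m$ active columns. We call it the *critical vertex*.

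There are $N_m$ equally likely choices of the active columns and their signs. So we may assume that they are the first $m$ columns, forming a square matrix $Y$, and that
$$Y^T\nu=\sigma=(\underbrace{1,\dots,1}_{k},b,\dots,b)^T.$$
Let $x=Y^{-1}e_m$. The point $\nu$ is the critical vertex exactly when
$$-\operatorname{sign}(\nu_m)x_j>0\quad(k<j\le m),\qquad |a_j\cdot\nu|<b\quad(j>m).$$

To compute the law of $(\nu,x)$ we need some notation. For a $p\times q$ matrix $Y$, nonzero vectors $u,w$, and a function $F\ge0$, set
$$D^F_{u,w}(y,z)=\|u\|^{1-q}\|w\|^{1-p}\int_{\{Yw=y,\ Y^Tu=z\}}F(Y)\prod_{i,j}f(Y_{ij})\,dY.$$
This is the density of the measure $\mathbb E[F(Y);(Yw,Y^Tu)\in\cdot\,]$ with respect to $\delta(u\cdot y-w\cdot z)\,dy\,dz$.

The derivative of $Y\mapsto(x,\nu)$ is the map $\dot Y\mapsto(\dot Yx,\dot Y^T\nu)$ followed by $-\operatorname{diag}(Y^{-1},Y^{-T})$. The second map has determinant $(\det Y)^{-2}$, and it pulls the form $\dot\nu_m-\sigma\cdot\dot x$ back to $\nu\cdot y-x\cdot z$. By the coarea formula, $(\nu,x)$ therefore has density $D^{\det^2}_{\nu,x}(e_m,\sigma)$ with respect to $\delta(\nu_m-\sigma\cdot x)\,d\nu\,dx$.

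Now fix proper subsets $T,T'$ of $\{1,\dots,m\}$. Write $u=\tau\nu$ and $w=\rho x$, where $\tau>0$ and $\rho\in\mathbb R$ are determined by
$$\|u_{T^c}\|=\|w_{T'^c}\|=1,\qquad\sigma\cdot w<0.$$
Let $du$ be Lebesgue measure in $u_T$ times surface measure in $u_{T^c}$, and define $dw$ likewise. Then $d\nu=\tau^{-m-1}d\tau\,du$ and $dx=|\rho|^{-m-1}d\rho\,dw$. Hence
$$P(m_*=m)=N_m\int D^{\det^2}_{u,w}(\rho e_m,\tau\sigma)\,P(|a\cdot u|<b\tau)^{n-m}\,\delta(\rho u_m-\tau\sigma\cdot w)\,\frac{d\tau\,d\rho\,du\,dw}{\tau|\rho|},\tag{5}$$
where $w_j>0$ for $j>k$ and $\sigma\cdot w<0$. Restricting the domain imposes the same restriction on the critical vertex.

Formula (5) is exact. It takes the place of the angle sum in [1].

### 2.2 Degenerate vertices

Let $\xi'$ be an independent copy of $\xi$, and put
$$\omega_0=\max\{P(\xi=0),P(\xi=\xi')\},\qquad\omega_1=\max_tP(\xi=t).$$
Then $\omega_0\le\omega_1<1$.

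Call a vector *sparse* if it has at most $n/L$ nonzero entries. A unit vector $v\in\mathbb R^q$ is

- *compressible* if it lies within $\log^{-1/2}n$ of a sparse vector;
- *flat* if $\|v\|_\infty\le L/\sqrt n$;
- *generic* if $\operatorname{dist}(tv,\mathbb Z^q)>\sqrt n/\log n$ for $\sqrt n\le t\le n^{40}$.

For a large constant $R_0$, define
$$[t]^2=\mathbb E\big[\operatorname{dist}(t(\xi-\xi')/2\pi,\mathbb Z)^2;\ |\xi|,|\xi'|\le R_0,\ |\xi-\xi'|\ge1/R_0\big].$$
The function $[t]$ is subadditive and at most $C\min(|t|,1)$. The moment generating function $M$ of an entry satisfies
$$|M(h+it)|\le M(h)e^{-c[t]^2-\eta^2t^2/2}\qquad(|h|\le1),\tag{6}$$
as one sees by writing $|M|^2$ as an expectation over two copies.

A generic $v$ satisfies
$$\sum_j[tv_j]^2\ge c\min(t^2,n)/\log^2n\qquad(|t|\le n^{39}).\tag{7}$$
For arguments below $\sqrt n$, this follows by passing to an integer multiple in $[\sqrt n,2\sqrt n]$ and using subadditivity of the distance to $\mathbb Z^q$.

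We also use the tensorization lemma of [16]. If independent $X_1,\dots,X_p$ satisfy $P(|X_i|\le t)\le Bt$ for all $t\ge t_0$, then $P(\|X\|\le t\sqrt p)\le(CBt)^p$ for $t\ge t_0$.

**Lemma 1.** *Let $Y$ be $p\times q$, with $cn\le p\le n$ and $q\le n$.*

1. *The probability that $\|Yv\|\le1$ for some compressible $v$ is at most $(\omega_0+o(1))^p$.*
2. *The probability that $Yv\in\mathbb R\mathbf 1$ for some compressible $v$ is at most $(\omega_1+o(1))^p$.*
3. *If $p-q\ge cn$, then $P(s_{\min}(Y)\le1)\le(\omega_0+o(1))^p$.*

*Proof.* Let $\epsilon_n\to0$. We claim that, uniformly over unit $v$ and real $t$,
$$P(|a\cdot v|\le\epsilon_n)\le\omega_0+o(1),\qquad P(|a\cdot v-t|\le\epsilon_n)\le\omega_1+o(1).$$
Along a subsequence, the two largest $|v_j|$ tend to limits $c_1\ge c_2$, and $a\cdot v$ converges in law to an independent sum $c_1\xi+c_2\xi'+X$. If $c_2>0$, every atom of this sum is at most $P(\xi=\xi')$, by Cauchy–Schwarz. If $c_2=0$, then $X$ is normal with variance $1-c_1^2$, so the sum is either atomless or equal to $\xi$. This proves the claim.

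Sparse unit vectors have a $1/n$-net of size $e^{o(n)}$. Assume $\|Y\|\le K\sqrt n$. In the first event, some net point $v$ has $\|Yv\|=o(\sqrt n)$. In the second, $\|Yv-t\mathbf 1\|=o(\sqrt n)$ for some $t$ in a grid of polynomial size. All but $o(n)$ coordinates of these vectors are $o(1)$, so a union bound proves parts 1 and 2.

For incompressible $v$, apply the Berry–Esseen theorem to the coordinates outside the largest $n/L$. It gives $P(|a\cdot v|\le t)\le Ct\sqrt{\log n}$ for $t\ge n^{-1/4}$. Take an $(n^{-1/4}/K)$-net within the incompressible vectors. Tensorization bounds their contribution to part 3 by $(CKn^{1/4})^q(Cn^{-1/4}\sqrt{\log n})^p$, which is negligible. ∎

Next we split a vector $v$ into a localized part and a flat part. Remove its largest coordinate repeatedly, until the normalized remainder is flat. Let $T(v)$ be the set removed, call the normalized remainder the *bulk*, and put $r(v)=\|v_T\|^2/\|v_{T^c}\|^2$. Each removal multiplies the squared norm by at most $1-L^2/n$. Hence
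$$1+r(v)\ge e^{|T(v)|L^2/n}.\tag{8}$$

**Lemma 2.** *Outside a negligible event, both $v=\nu$ and $v=x$ have a generic bulk and satisfy $1+r(v)\le n^{26}$. Moreover, $|\nu_m|\ge e^{-n^2}\|\nu\|$.*

*Proof.* Since $N_m\le3^n$, it suffices to treat one choice of active columns and signs. Assume $\|Y\|\le K\sqrt n$. After transposing if necessary, $Yv$ lies on a fixed line. Normalize $v$.

*Size of the localized part.* Suppose $v$ is within $n^{-13}$ of a sparse vector. Then $Y$ maps some point of a fixed net of $e^{o(n)}$ unit vectors to within $n^{-12}$ of the line. Because of the Gaussian component, each point has probability at most $n^{-2(m-1)}$ of this. Outside this negligible event the removal stops within $26n\log n/L^2$ steps, and $1+r(v)\le n^{26}$.

*Genericity.* Fix $T$ with $|T|\le n/L$ and condition on the columns in $T$. The bulk is mapped into a fixed subspace $E$ of dimension at most $n/L+1$.

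Consider the flat vectors whose first violation of genericity occurs at some $t\in[X,2X]$, where $X\ge\sqrt n$. Group them by the lattice point involved. There are at most $(CX/\sqrt n)^m$ groups, each of diameter at most $\epsilon=4\sqrt n/(X\log n)$.

Pick a representative $v_0$ of a group. Flatness gives $\sum_j[t(v_0)_j]^2\ge ct^2$ for $|t|\le c\sqrt n/L$. On the rest of the range $|t|\le1/\epsilon$, (7) holds because no violation occurs before $X$. So the modulus of the characteristic function of $a\cdot v_0$ has integral $O(1)$ over $[-1/\epsilon,1/\epsilon]$. Esseen's inequality gives $\sup_yP(|a\cdot v_0-y|\le t)\le Ct$ for $t\ge\epsilon$.

If some member of the group is mapped into $E$, then $Yv_0$ is within $2K\epsilon\sqrt n$ of one of $e^{o(n)}$ fixed points of $E$. Tensorize, and sum over $T$, dyadic $X$ and the groups. The total is at most
$$2^ne^{o(n)}(CX/\sqrt n)^m(CK\epsilon)^m\le C^n(K/\log n)^m,$$
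which is negligible.

*The last coordinate.* Suppose $|\nu_m|<e^{-n^2}\|\nu\|$. Then one of the first $m-1$ rows lies within $n^2e^{-n^2}$ of the span of $\sigma$ and the other $m-2$. This has probability at most $n^3e^{-n^2}/\eta$. ∎

From now on we take $T=T(\nu)$ and $T'=T(x)$ in (5), and write $r_u=\|u_T\|^2$ and $r_w=\|w_{T'}\|^2$.

The critical vertex is *regular* if the conclusions of Lemma 2 hold, $\|Y\|\le K\sqrt n$, and $r_w\le\log n$. When $b>1$ we also require $r_u\le\log n$.

The vector $w$ lies in the kernel of the first $m-1$ rows, and $Y_S^Tu\in\mathbb R\mathbf 1$. So Lemmas 1 and 2 give
$$P(m_*=m,\text{ not regular})\le E_m,\qquad E_m=\begin{cases}(\omega_0+o(1))^m,&b<1,\\(\omega_1+o(1))^k,&b>1.\end{cases}\tag{9}$$

The critical vertex is *typical* if $T=T'=\emptyset$, both $u$ and $w$ are generic, $|\rho|\le L^2$, and
$$|\tau-\tau_e|,\quad\big|m\|u\|_4^4-3\big|,\quad\big|m\|w\|_4^4-3-\tau_i^2\big|\quad\text{are all at most } n^{-1/10}.\tag{10}$$
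This definition does not involve the law of $\xi$.

### 2.3 Flat vertices

The probability in (5) is one-dimensional. For a flat generic $u$,
$$\sup_t\Big|P(a\cdot u>t)-\bar\Phi(t)-\frac\kappa{24}\|u\|_4^4(t^3-3t)\varphi(t)\Big|\le n^{-3/2}.\tag{11}$$
To see this, apply Esseen's smoothing inequality with cutoff $n^2$. Expand the characteristic function at frequencies up to $L$, and use (6) and (7) beyond $L$.

The density in (5) takes more work.

**Lemma 3.** *Let $cn\le p,q\le n$, and let $u\in\mathbb R^p$ and $w\in\mathbb R^q$ be flat generic unit vectors. Suppose $u\cdot y=w\cdot z=a_0$. Put*
$$d=p+q-1,\qquad Q=1+n\|u\|_4^4+n\|w\|_4^4,\qquad H=yw^T+uz^T-a_0uw^T.$$

1. *Let $F$ be a minor of $Y$ of order $l\ge cn$. If $h_1\perp u$ and $\|h_1\|_\infty,\|h_2\|_\infty\le\log n$, then*
$$D^{F^2}_{u,w}(y,z)\le(2\pi)^{-d/2}\,l!\,\exp\Big(\Lambda Q-h_1\cdot y-h_2\cdot z+\tfrac12\|h_1\|^2+\tfrac12\|h_2\|^2\Big).$$
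2. *Uniformly over interior $m$ and typical vertices, with $y=\rho e_m$ and $z=\tau\sigma$,*
$$D^{\det^2}_{u,w}(y,z)\sim(2\pi)^{-d/2}e^{-\|H\|_F^2/2}\rho^2\tau^2(m-1)!\;e^{\kappa(\tau_e^4-4\tau_e^2+\tau_i^2)/8}.$$

The proof occupies the rest of this subsection. We allow $F$ to be any linear combination of minors of order $l$ whose coefficients have absolute sum at most $n^2$. We allow any $h=h_1w^T+uh_2^T$ with
$$\|h_1\|_\infty,\|h_2\|_\infty\le L^2,\qquad Q_h:=1+(\|h_1\|_4^4+\|h_2\|_4^4)/n\le\Lambda.$$

The constraints say that the projection of $Y$ on the $d$-dimensional space $\mathcal V=\{sw^T+ut^T\}$ is $H$. Write $\zeta=h+i\theta$. Fourier inversion gives
$$D^{F^2}_{u,w}(y,z)=\frac{l!\,e^{-\langle h,H\rangle+\|h\|_F^2/2}}{(2\pi)^{d}}\int_{\mathcal V}J(\theta)\,d\theta,\qquad J(\theta)=\frac{\mathbb E[F^2e^{\langle\zeta,Y\rangle}]}{l!\,e^{i\langle\theta,H\rangle+\|h\|_F^2/2}}.\tag{12}$$
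Near zero,
$$\log M(\zeta)=(1+\eta^2)\zeta^2/2+\kappa\zeta^4/24+O(|\zeta|^6).\tag{13}$$
In particular, $\prod M(h_{ij})\le\exp(\|h\|_F^2/2+CL^{12})$.

#### 2.3.1 Handling the determinant

Suppose all $|\zeta_{ij}|$ are small. Let $\mathbb E_\zeta$ be expectation with the normalized complex weight $e^{\langle\zeta,Y\rangle}$. The entries remain independent, with means $\mu_{ij}=(\log M)'(\zeta_{ij})$ and variances $v_{ij}=(\log M)''(\zeta_{ij})$.

A *matching* is a set of entries in distinct rows and columns. A minor is affine in each entry, and its monomials are matchings. Thus, for linear combinations of minors,
$$\mathbb E_\zeta[F_1F_2]=\sum_{\text{matchings }U}\partial_UF_1(\mu)\,\partial_UF_2(\mu)\,v^U,\qquad v^U=\prod_{ij\in U}v_{ij}.\tag{14}$$

For a minor $F_1$ of order $l$ and a standard Gaussian matrix $G$,
$$\sum_U|\partial_UF_1(\mu)|^2=\mathbb E|F_1(\mu+G)|^2\le\sum_{r=0}^l(l-r)!\,\frac{\|\mu\|_F^{2r}}{r!}\le l!\,e^{e\|\mu\|_F^2/l}.\tag{15}$$
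Here we used that the squared moduli of the $r\times r$ minors of $\mu$ sum to at most $\|\mu\|_F^{2r}/r!$. By rotation invariance, (15) also holds for a minor taken in other orthonormal bases.

By Cauchy–Schwarz, two minors with orders in $[cn,l]$ satisfy
$$|\mathbb E_\zeta[F_1F_2]|\le l!\,\exp\Big(1+C\|\zeta\|_F^2/n+C\max_U\sum_{ij\in U}|\zeta_{ij}|^2\Big).\tag{16}$$

#### 2.3.2 Handling the large frequencies

Let $\mathcal B=\{\theta\in\mathcal V:\max|\theta_{ij}|\le2L^8/\sqrt n\}$. We show in three steps that
$$\int_{\mathcal V\setminus\mathcal B}|J|=o\big((2\pi)^{d/2}\big).\tag{17}$$

**Step 1.** Expand $F^2$ into monomials. Each involves at most $2n$ entries, and $|M'(h+it)|,|M''(h+it)|\le Ce^{-\eta^2t^2/4}$ for $|h|\le1$. So (6) gives
$$|J(\theta)|\le\exp\Big(Cn\log n-c\sum[\theta_{ij}]^2-\eta^2\|\theta\|_F^2/4\Big).$$
It therefore suffices to consider
$$\sum[\theta_{ij}]^2\le n\log^2n,\qquad\|\theta\|_F\le n^{11}.\tag{18}$$

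**Step 2.** We claim that every $\theta$ satisfying (18) equals $sw^T+ut^T$ for some $(s,t)$ in
$$\mathcal D=\Big\{\sum_i\min(s_i^2,n)+\sum_j\min(t_j^2,n)\le n\Lambda,\quad\|s\|_\infty,\|t\|_\infty\le n^{12}\Big\}.$$
Start from the representation with $s\perp u$, for which $\|s\|,\|t\|\le n^{11}$. Put $R_i^2=\sum_j[\theta_{ij}]^2$.

Let $\mathbf j$ be an integer vector with $\|\mathbf j\|_1\le n$ and $|\mathbf j\cdot u|\le n^{-11}$. Combine the rows of $\theta$ with coefficients $\mathbf j$. Subadditivity and (7) for $w$ give
$$\min(|\mathbf j\cdot s|,\sqrt n)\le C\log n\,\Big(1+\sum_i|\mathbf j_i|R_i\Big).\tag{19}$$

Call row $i$ *light* if $R_i\le\log^3n$. At most $n/\log^4n$ rows are not light. So the light coordinates of $u$ still satisfy the genericity inequality, up to a factor 2.

Consider a random step that is $0$ with probability $1/2$ and otherwise equals $\pm\sqrt n\,u_i$, for a uniform light $i$ and a uniform sign. Its characteristic function $\chi$ is nonnegative and, as in (7),
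$$1-Cx^2\le\chi(x)\le\exp\big(-c\min(x^2,1)/\log^2n\big)\qquad(|x|\le n^{39}).$$
Add $N=\lceil\log^5n\rceil$ independent steps and an independent triangular variable on $[-n^{-13},n^{-13}]$. By Fourier inversion, the density of the sum is at least $c/\sqrt N$ at zero, and it varies by at most $C\log^2n/N$ on $[-1,1]$. It is therefore positive on that interval.

Thus every $y\in[0,1]$ has an integer vector $\mathbf j(y)$, supported on light rows, with
$$\|\mathbf j(y)\|_1\le N,\qquad|\sqrt n\,\mathbf j(y)\cdot u-y|\le n^{-13}.$$
Put $\Delta(y)=\mathbf j(y)\cdot s-y\,\mathbf j(1)\cdot s$. Then $\Delta(1)=0$, and (19) gives $|\Delta(y)+\Delta(y')-\Delta(y+y')|\le\Lambda$ whenever $y+y'\le1$.

We use the doubling argument for approximately additive functions [20]. For $y\le1/2$ we have $|\Delta(y)|\le(\sup|\Delta|+\Lambda)/2$. For $y>1/2$ we have $|\Delta(y)|\le|\Delta(1-y)|+\Lambda$. Hence $\sup|\Delta|\le3\Lambda$.

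Let $\lambda=\sqrt n\,\mathbf j(1)\cdot s$ and $n_i=1+\lfloor\sqrt n|u_i|\rfloor$. Applying (19) to $e_i-\operatorname{sign}(u_i)\,n_i\,\mathbf j(\sqrt n|u_i|/n_i)$ gives
$$\min(|s_i-\lambda u_i|,\sqrt n)\le\Lambda(R_i+n_i).$$
Replace $(s,t)$ by $(s-\lambda u,t+\lambda w)$, which leaves $\theta$ unchanged. Squaring and summing gives the required bound on $s$. The bound on $t$ follows from (7) for $u$ and $[u_it_j]\le[\theta_{ij}]+[s_iw_j]$.

This proves the claim. After enlarging $\Lambda$, each such $\theta$ has a segment of representations of length one in $\mathcal D$.

**Step 3.** Define
$$W(s,t)=\prod_{i,j}\max\big\{|M(\zeta_{ij})|/M(h_{ij}),\,1/2\big\}.$$
On $\mathcal D$, at most $\ell_0=\Lambda L^4$ rows and columns have $|s_i|$ or $|t_j|$ above $\sqrt n/L^2$. Expand each minor along these lines. This gives at most $n^{\ell_0}$ terms, each a product of at most $\ell_0$ entries and a minor of the remaining matrix.

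Relative to $W$, each of those entries costs a constant factor. On the remaining matrix (16) applies, with exponent at most $\Lambda L^2$. Hence
$$|J|\le e^{CL^{12}}W\quad\text{on }\mathcal D.$$

Each factor of $W$ lies between $e^{-C\min(\theta_{ij}^2,1)}$ and $e^{-c[\theta_{ij}]^2}$. On $\mathcal D$ we have $\sum_j\min(u_i^2t_j^2,1)\le\Lambda L^2$. So, for $L^2\le R\le\sqrt n$, the product of the factors in row $i$ is

- at least $e^{-\Lambda L^2}$ if $|s_i|\le1$;
- at most $e^{-R^2/\Lambda}$ if $|s_i|>R$, by (7).

Moving $s_i$ from the second range to the first keeps us in $\mathcal D$ and changes no other row. The same holds for columns. Let $\mathcal D_R$ be the part of $\mathcal D$ where all coordinates are at most $R$ in modulus. Then
$$\int_{\mathcal D\setminus\mathcal D_R}W\le e^{-R^2/\Lambda}\int_{\mathcal D}W.\tag{20}$$

On $\mathcal D_{L^2}$, (13) gives $W\le\exp(-\|\theta\|_F^2/2+CL^{12})$. Taking $R=L^2$ in (20) yields $\int_{\mathcal D}W\le e^{CL^{12}}(2\pi)^{d/2}$. Now take $R=L^7$. Since $\mathcal D_{L^7}$ maps into $\mathcal B$, (17) follows.

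#### 2.3.3 Handling the small frequencies

On $\mathcal B$ we have $|\zeta_{ij}|\le CL^8/\sqrt n$, so
$$J(\theta)=\exp\Big(-\tfrac12\|\theta\|_F^2+i\langle\theta,h-H\rangle+\frac\kappa{24}\sum\zeta_{ij}^4+o(1)\Big)\frac{\mathbb E_\zeta F^2}{l!}.\tag{21}$$
Regard $\theta=sw^T+ut^T$, with $s\perp u$, as a standard Gaussian vector of $\mathcal V$.

By Gaussian concentration, $\|s\|_4^4+\|t\|_4^4\le Cn$ except with probability $e^{-c\sqrt n}$. The exceptional set can be dropped, because the factors multiplying $e^{-\|\theta\|_F^2/2}$ in (21) are at most $e^{CL^{32}}$ on $\mathcal B$. On the remaining set, Cauchy–Schwarz gives
$$\sum|\zeta_{ij}|^4+\|\zeta\|_F^2/n+\max_U\sum_{ij\in U}|\zeta_{ij}|^2\le CQ_hQ.\tag{22}$$
Together with (12) and (16), this proves part 1 of Lemma 3.

For part 2 take $h=H$, with $h_1=\rho e_m$ and $h_2=\tau\sigma-a_0w$. Now (22) is $O(1)$, so limits in probability suffice.

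Up to negligible corrections, and apart from row $m$, the variable $\zeta_{ij}$ is $\tau u_i$ plus $i$ times a normal variable of variance $u_i^2+w_j^2$. Hence
$$\mathbb E\sum\zeta_{ij}^4=m\|u\|_4^4(\tau^4-6\tau^2+3)-6(\tau^2-1)+3m\|w\|_4^4+o(1).\tag{23}$$
The variance of this sum tends to zero by the Gaussian Poincaré inequality. Also
$$\frac1m\sum\zeta_{ij}^2=\frac{\|H\|_F^2-\|\theta\|_F^2+2i\langle H,\theta\rangle}m=\tau^2-2+o_P(1).\tag{24}$$

Choose orthonormal bases that begin with the directions of $u,\ y-a_0u$ and of $w,\ z-a_0w$. On the constraint set,
$$\pm\det Y=a_0F_1(Y)-\|y-a_0u\|\,\|z-a_0w\|\,F_2(Y),\tag{25}$$
where $F_r$ is the minor obtained by deleting the first $r$ rows and columns in these bases.

Let $F$ be $F_1$ or $F_2$, and let $l$ be its order. It is invariant under translation by $\zeta$. So in (14) we may replace $\mu$ by $\mu-\zeta$, whose Frobenius norm is $o(1)$. By (15) and (22), the terms with $|U|<l$ then contribute $o(l!)$.

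The terms with $|U|=l$ contribute $l!\,\mathbb E\,v^U$, for a random matching $U$. By Cauchy–Binet, $U$ is uniform given its rows and columns, and it omits at most two of each. Under this conditioning, $\sum_U\zeta_{ij}^2$ has mean $m^{-1}\sum\zeta_{ij}^2+o(1)$ and variance at most $Cn\max|\zeta_{ij}|^4=o(1)$. Since $\log v^U=\frac\kappa2\sum_U\zeta_{ij}^2+o(1)$, (24) gives
$$\mathbb E_\zeta F^2/l!=e^{\kappa(\tau^2-2)/2}+o_P(1).$$

Combining this with (10), (21) and (23), we obtain
$$(2\pi)^{-d/2}\int_{\mathcal V}J=e^{\kappa(\tau_e^4-4\tau_e^2+\tau_i^2)/8}+o(1).$$
So the two terms of (25) have squared $L^2$ norms proportional to $\rho^2u_m^2(m-1)!$ and $(1+o(1))\rho^2\tau^2(m-1)!$. The first is of smaller order, and the triangle inequality completes the proof of Lemma 3. ∎

### 2.4 Localized vertices

We now bound the part of (5) that comes from regular vertices. Fix $T,T'$ and put $\ell=|T|+|T'|$. Let $u',w'$ be the bulks, and let $Q$ refer to them. Flatness gives $Q\le3L^2$. By (8) and Lemma 2,
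$$\ell\le n\Lambda/L^2,\qquad n\min(r_u,1)+n\min(r_w,1)\ge\ell L^2/\Lambda.\tag{26}$$

#### 2.4.1 Handling the border

Call the rows $T$ and columns $T'$ the *border* of $Y$, and let $Y'$ be the remaining block. The equations $Yw=\rho e_m$ and $Y^Tu=\tau\sigma$ impose $\ell$ linear conditions on the border. Their Gram matrix dominates the identity, because $\|u'\|=\|w'\|=1$. The other equations read $Y'w'=y'$ and $Y'^Tu'=z'$, where
$$y'=(\rho e_m)_{T^c}-Y_{T^c,T'}w_{T'},\qquad z'=\tau\sigma_{T'^c}-Y_{T,T'^c}^Tu_T.$$

Since $s_{\min}(Y)\le\min(|\rho|,2\tau\sqrt n)$, we have
$$(\det Y)^2\le2\sqrt n\,\tau|\rho|\,\|\operatorname{adj}Y\|_F^2.$$
Expand the cofactors along the border, whose entries are at most $n$. This bounds $\|\operatorname{adj}Y\|_F^2$ by $n^{C(\ell+1)}$ times an average of squared minors of $Y'$, of orders between $m-\ell-1$ and $m-1$. We integrate over $Y'$ with part 1 of Lemma 3, choosing the tilts as follows.

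Split the bulk rows into pairs, with at most one row left over. For each pair choose a unit vector $e\perp u'$ supported on it. Optimize $h_1$ over combinations of these vectors with coefficients in $[-1,1]$, and optimize $h_2$ coordinatewise. With $\psi_R(t)=\max_{|s|\le R}(st-s^2/2)$, this produces the factor
$$\Pi=\exp\Big(-\sum_e\psi_1(e\cdot y')-\sum_j\psi_{\log n}(z'_j)\Big).$$

Next we remove the $\ell$ conditions on the border. We have $|(\log f)'(t)|\le(|t|+1)/\eta^2$, since reweighting by $e^{-(\xi-t)^2/2\eta^2}$ can only decrease $\mathbb E|\xi-t|$. So the logarithm of $\Pi$ times the density of the border is $n^C$-Lipschitz where all entries are at most $n+1$. Thicken the constraint subspace by $n^{-C}$ in each normal direction. This bounds the constrained integral by $n^{C\ell}\,\mathbb E\Pi$, where the border is now unconstrained.

The vectors $y'$ and $z'$ are then independent. Put
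$$X=a_T\cdot u_T,\qquad f_X(t)=\mathbb Ee^{-(t-X)^2/2},\qquad R_y=\mathbb E\prod_ee^{-\psi_1(e\cdot y')}.$$
We have $e^{-\psi_{\log n}(t)}\le e^{-t^2/2}+1/n$. So the regular part of the density in (5) is at most
$$\tau|\rho|\;n^{C(\ell+1)}\frac{m!}{(2\pi)^m}\,e^{\Lambda Q}\,R_y\prod_{j\le m}\big(f_X(\tau\sigma_j)+1/n\big).\tag{27}$$
Including the factors with $j\in T'$ cost at most $n^\ell$.

For a pair not containing row $m$, the variable $e\cdot y'$ is a linear form in the entries with variance at least $r_w$. By Paley–Zygmund, it exceeds $\sqrt{r_w}/2$ in modulus with probability at least $c$. Therefore
$$R_y\le e^{-cn\min(r_w,1)}.\tag{28}$$

If $\ell=0$, pair row $m$ with a row having $|u_i|\ge1/(2\sqrt n)$. The $m$-th coordinate of the corresponding $e$ is then at least $1/(3L)$ in modulus. Hence
$$R_y\le e^{-cL}\qquad\text{if }\ell=0\text{ and }|\rho|>L^2.\tag{29}$$

#### 2.4.2 Handling the external factor

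Let $R_{ext}$ be the product over $j$ in (27), multiplied by $P(|a\cdot u|<b\tau)^{n-m}$. We show that no choice of $u_T$ can beat the Gaussian value $Z_{ext}$.

Define $\mathcal U$ on $[0,1]$ by $\mathcal U(\bar\Phi(t))=e^{-t^2/2}$. It increases on $[0,1/2]$, and $\mathcal U''=-2\pi/\mathcal U\le-2$. Moreover,
$$Z_{ext}=\max_{0\le\gamma\le1/2}\mathcal U(\gamma)^m(1-2\gamma)^{n-m},$$
and the maximum is attained at $\gamma_e=\bar\Phi(\tau_e)$.

Let $\gamma$ and $V$ be the mean and variance of $\bar\Phi(b\tau-X)$. Symmetry gives $\gamma\le1/2$ and $P(|X+g|<b\tau)=1-2\gamma$. Since $f_X(t)=\mathbb E\,\mathcal U(\bar\Phi(t-X))$, concavity gives
$$f_X(b\tau)\le\mathcal U(\gamma)-V,\qquad f_X(\tau)\le\mathcal U(\gamma)+1/n.$$
For $b<1$, the second inequality uses $P(X+g>\tau)\le\gamma$. For $b>1$, regularity gives $\tau\le\Lambda$, and $f_X$ is 1-Lipschitz.

Now apply (11) to $u'$, conditionally on $X$. With $\epsilon=CQ/n=o(1)$,
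$$R_{ext}\le(\mathcal U(\gamma)+\epsilon)^k(\mathcal U(\gamma)-V+\epsilon)^{m-k}(1-2\gamma+\epsilon)^{n-m}.$$
Replace $\gamma$ by $(\gamma-\epsilon/2)_+$ and use the uniform continuity of $\mathcal U$. This gives $R_{ext}\le e^{o(n)}Z_{ext}$ for all $m$.

For interior $m$ we claim more:
$$R_{ext}\le Z_{ext}\exp\big(CQ-cn\min(r_u,1)-cn(\gamma-\gamma_e)^2\big).\tag{30}$$
Outside a small fixed neighborhood of $\gamma_e$ we have $R_{ext}\le e^{-cn}Z_{ext}$, which suffices. Inside it, the function $\frac mn\log\mathcal U(\gamma)+\frac{n-m}n\log(1-2\gamma)$ is strongly concave, and it remains to show $V\ge c\min(r_u,1)$. There are two cases.

- If $\bar\Phi(b\tau)\le\gamma/2$, then $P(X\le0)\ge1/2$ gives $V\ge\gamma^2/8$.
- Otherwise $\tau$ is bounded. The bound then follows from $P(X\le0)\ge1/2$ and $P(X\ge\sqrt{r_u}/2)\ge c$.

#### 2.4.3 Handling the internal factor

By (8), $|T'|\le nr_w/L^2$. So the condition $\sigma\cdot w<0$ implies
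$$\sigma_{T'^c}\cdot w'\le2\sqrt{|T'|r_w}\le2r_w\sqrt n/L.$$
Represent a uniform $w'$ as $g/\|g\|$. We may restrict to $\|g\|\le2\sqrt n$, at the cost of a factor 2. On the domain of (5) we then have $\sum g_j\le4nr_w/L+1$, and $g_j>0$ for $j>k$.

Tilt by $e^{-\tau_i\sum g_j}$. On this domain, the uniform probability measure is at most
$$C^{\ell+1}e^{Cnr_w/L}Z_{int}\cdot P_*(g/\|g\|\in\cdot\,).\tag{31}$$
Under $P_*$ the $g_j$ are independent $N(-\tau_i,1)$ variables, conditioned to be positive for $j>k$.

When $T'=\emptyset$, let $\mu_r=m^{-1}\sum_j\mathbb E_*g_j^r$. Equation (2) says that $\mu_1=0$. Integration by parts gives $\mu_{r+1}=r\mu_{r-1}-\tau_i\mu_r$ for $r\ge1$. So $\mu_2=1$ and $\mu_4=3+\tau_i^2$.

Truncate the $g_j$ at $n^{1/20}$ and apply Hoeffding's inequality. Except with probability $e^{-cn^{1/10}}$, we have $n\|w'\|_4^4\le C$, and the condition on $w$ in (10) holds if $T'=\emptyset$. The corresponding statements hold for a uniform $u'$. They remain true conditionally on any value $|u_m|\le n^{-1/2}$.

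#### 2.4.4 Summing up

Insert (27) into (5) and integrate the delta function in $\rho$. This leaves the factor $1/|u_m|$. If $m\in T$, it is at most $\sqrt n$. Otherwise, its integral over $|u_m|\ge e^{-n^2}$ costs a factor $n^C$, by the conditional estimate just noted.

The remaining integrations are bounded as follows.

- The product of the two sphere areas is at most $n^{C(\ell+1)}(2\pi)^m/m!$.
- The ranges of $\tau,u_T,w_{T'}$ and the choices of $T,T'$ contribute $n^{C(\ell+1)}$.
- The factor $e^{\Lambda Q}$ contributes $e^\Lambda$. On the exceptional sets of Section 2.4.3 it is overwhelmed by $e^{-cn^{1/10}}$, since $Q\le3L^2$.

For arbitrary $m$, the total is at most $e^{o(n)}Z_m$.

Now let $m$ be interior. Since $r_w\le\log n$, the gain in (28) absorbs the factor $e^{Cnr_w/L}$ in (31). By (26), (28) and (30), the vertices with $\ell\ge1$ contribute at most
$$Z_m\,e^\Lambda\sum_{\ell\ge1}n^{C\ell}e^{-\ell L^2/\Lambda}\le e^{-L}Z_m.$$
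A regular vertex with $\ell=0$ that is not typical has $|\rho|>L^2$ or violates (10). By (29), (30) and Section 2.4.3, such vertices contribute at most $e^{-cL}Z_m$.

On typical vertices, (11) and (2) show that the ratio of $P(|a\cdot u|<b\tau)^{n-m}$ to its Gaussian value is $e^{-\kappa(\tau_e^4-3\tau_e^2)/8}+o(1)$. Multiplying by the ratio from part 2 of Lemma 3 gives $\Gamma+o(1)$.

Together with (9), this proves the following theorem.

**Theorem 2** (Smoothed entries). *Uniformly for $k\le m\le n$,*
$$P(m_*=m)\le e^{o(n)}Z_m+E_m.$$
*Uniformly for interior $m$,*
$$P(m_*=m,\text{ not typical})\le e^{-cL}Z_m+E_m,$$
$$P(m_*=m,\text{ typical})=\big(e^{\kappa(\tau_i^2-\tau_e^2)/8}+o(1)\big)\,P^G(m_*=m,\text{ typical}).$$

## 3 General entries

### 3.1 Gaussian asymptotics

The exact formulas of [1] can be written as
$$p^G_{err}=2(v_{m+1}+v_{m+3}+\cdots),\qquad p^G_{cor}=2(v_{m-1}+v_{m-3}+\cdots).$$
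Here $v_n$ is the Gaussian measure of the cone in Theorem 1, and for $k\le l\le n$,
$$v_{l-1}=N_l\;P\Big(g_{k+1},\dots,g_l\ge0\,\Big|\sum_{j\le l}g_j=0\Big)\sqrt{\frac l{2\pi}}\int_0^\infty e^{-lt^2/2}(1-2\bar\Phi(t))^{n-l}\,dt.$$
All other $v_l$ vanish. The conditional probability is the internal angle, and the normalized integral is the external angle.

The tilt of Section 2.4.3 gives $v_{l-1}\le n^CZ_l$ and $v_n\le Z_n$. For $l/n\to\alpha$, the local central limit theorem under $P_*$ and Laplace's method give
$$v_{l-1}\sim\frac{Z_l}{\sqrt\Theta},\qquad\Theta=\Big(1-\frac{\beta\tau_i^2}{\alpha-\beta}\Big)\Big(1+\frac{\tau_e^2}{1-\alpha}\Big).\tag{32}$$

Let $I(\alpha,\beta)=-\lim n^{-1}\log Z_m$, which is the rate function of [1, 2]. From (2) and (4),
$$Z_{l+1}/Z_l\to\tau_e/\tau_i,\qquad\partial_\alpha I=\log(\tau_i/\tau_e).$$
So $I$ decreases strictly on $[\beta,\alpha_w]$ and increases strictly on $[\alpha_w,1]$. Summing a geometric series gives
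$$\min(p^G_{err},p^G_{cor})\sim\frac{2\tau_e^2\,Z_m}{|\tau_i^2-\tau_e^2|\sqrt\Theta}\qquad(\alpha\ne\alpha_w).\tag{33}$$

### 3.2 Removing the smoothing

Let $A$ have entries $\xi$, and let $\tilde A=A+\eta G$. Write $m_*^\pm$ for $m_*$ with $b=1\pm n^{-4}$.

By part 3 of Lemma 1, outside an event of probability $(\omega_0+o(1))^m$, the matrices $A_S,\tilde A_S,A^T,\tilde A^T$ have least singular values at least $1/2$, and $\|A\|,\|G\|\le n$. Suppose this holds, and let $\nu$ be feasible in (3) for one of $A,\tilde A$, with value at most 2. Then $\|\nu\|\le4\sqrt n$. A correction of norm at most $8\eta n^{3/2}$ makes $\nu$ feasible for the other matrix, and changes the value by less than $n^{-4}$. Therefore
$$P(m_*^+>m)-(\omega_0+o(1))^m\le p_{err}\le P(m_*^->m)+(\omega_0+o(1))^m.\tag{34}$$

For Gaussian entries, replacing $b$ by 1 amounts to rescaling the columns outside $S$. This changes the density by a factor $1+o(1)$ wherever the squared Frobenius norm is at most $n^3$. Hence
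$$P^G(m_*^\pm>m)\sim p^G_{err},\qquad P^G(m_*^\pm\le m)\sim p^G_{cor}.$$

Let $\alpha\ge\alpha_w$ and fix a small $\epsilon>0$. Apply Theorem 2 to each value $l>m$ of $m_*$, both for $\xi$ and for the Gaussian law. For the Gaussian law the terms $E_l$ are negligible.

- For $l>(\alpha+\epsilon)n$, the terms $e^{o(n)}Z_l$ sum to $o(p^G_{err})$, because $I$ is strictly increasing.
- For $m<l\le(\alpha+\epsilon)n$, (32) gives $Z_l\le Cp^G_{err}(k,l,n)\le Cp^G_{err}$. So the terms $e^{-cL}Z_l$ also sum to $o(p^G_{err})$.
- On the typical vertices in the latter range, the ratio of the two probabilities is $\Gamma+O(\epsilon)+o(1)$.

Letting $\epsilon\to0$, we get
$$P(m_*^->m)\le(\Gamma+o(1))p^G_{err}+(\omega_0+o(1))^m,\qquad P(m_*^+>m)\ge(\Gamma-o(1))p^G_{err}.$$
We insert these bounds in (34).

For $\alpha\le\alpha_w$, sum over $k\le l\le m$ instead and split the range at $(\alpha-\epsilon)n$. The same three points apply with $p^G_{cor}$. The upper bound now uses $m_*^+$, so its additive error is $(\omega_1+o(1))^k$.

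Finally, (1) fails whenever the first column of $A$ is zero or equals column $k+1$. So $p_{err}\ge\omega_0^m$. We have proved the main result.

**Theorem 3** (Sharp performance of $\ell_1$ – non-Gaussian matrices). *Let the entries of $A$ be independent copies of a symmetric sub-Gaussian variable $\xi$ with variance one, and let $\kappa=\mathbb E\xi^4-3$. Let $k/n\to\beta$ and $m/n\to\alpha$, with $0<\beta<\alpha<1$. Let $\tau_i,\tau_e$ solve (2), and put*
$$\Gamma=e^{\kappa(\tau_i^2-\tau_e^2)/8},\qquad\omega_0=\max\{P(\xi=0),P(\xi=\xi')\},\qquad\omega_1=\max_tP(\xi=t).$$

1. *If $\alpha\ge\alpha_w$, then*
$$p_{err}=(\Gamma+o(1))\,p^G_{err}+O\big((\omega_0+o(1))^m\big),\qquad p_{err}\ge\omega_0^m.$$
*Thus $p_{err}/p^G_{err}\to\Gamma$ when $I<\alpha\log(1/\omega_0)$, and the ratio diverges exponentially when $I>\alpha\log(1/\omega_0)$.*

2. *If $\alpha\le\alpha_w$, then*
$$p_{cor}=(\Gamma+o(1))\,p^G_{cor}+O\big((\omega_1+o(1))^k\big).$$

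3. *If $\xi$ has no atoms, both additive errors can be omitted. In that case, for every $\alpha\ne\alpha_w$ and with $Z_m$ and $\Theta$ as in (4) and (32),*
$$\min(p_{err},p_{cor})\sim\frac{2\tau_e^2\,e^{\kappa(\tau_i^2-\tau_e^2)/8}}{|\tau_i^2-\tau_e^2|\sqrt\Theta}\;Z_m.$$

### 3.3 Concrete values

At $\alpha=0.5$ and $\beta=0.1$ we have $\tau_i\approx1.66$, $\tau_e\approx0.88$ and $I\approx0.06$. Theorem 3 gives the following limits.

| Entries | random signs | uniform | Gaussian |
|---|---|---|---|
| $\kappa$ | $-2$ | $-1.2$ | $0$ |
| $\lim p_{err}/p^G_{err}$ | $0.61$ | $0.74$ | $1$ |

The difference can be made arbitrarily large. For fixed $\alpha$ and $\beta\to0$ we have $\tau_i^2\sim\alpha/\beta$, so $\log\Gamma\sim\kappa\alpha/(8\beta)$ when $\kappa\ne0$.

For random signs, $\omega_0=1/2$. In the region $\alpha>\alpha_w$ they fail less often than Gaussian entries when $I<\alpha\log2$, and exponentially more often when $I>\alpha\log2$.

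### 3.4 Face counting

Success of (1) means that the corresponding $(k-1)$-face of the crosspolytope survives the projection by $A$ [3]. If $\xi$ has no atoms, the polytope $\operatorname{conv}(\pm a_1,\dots,\pm a_n)$ therefore has on average $2^k\binom nkp_{cor}$ faces of dimension $k-1$.

For $\alpha<\alpha_w$, Theorem 3 shows that this number is asymptotic to $\Gamma$ times its Gaussian value. For $\alpha>\alpha_w$, the same holds for the expected number of faces lost in the projection.

## 4 Conclusion

We determined the failure and success probabilities of the $\ell_1$ heuristic for non-Gaussian matrices up to a factor $1+o(1)$. They are given by the exact Gaussian formulas times one explicit factor, which depends on the entries only through their fourth moment. For laws without atoms this holds in the whole linear regime. For laws with atoms, our range for the failure probability is optimal apart from its boundary curve.

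The evaluation is asymptotic; in finite dimensions we have only the integral (5). We did not treat skewed entries or the positive $\ell_1$. For laws with atoms, two questions remain open: the prefactor of $p_{err}$ when zero or repeated columns dominate, and the sharp behavior of $p_{cor}$ when $I\ge\beta\log(1/\omega_1)$.
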